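\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{defi}[thm]{Definition}
\newtheorem{examp}[thm]{Example}

\newcommand{\MU}{\mathcal{MU}}
\newcommand{\UHIT}{\mathcal{UHIT}}
\newcommand{\ol}{\overline}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\fc}{fc}
\DeclareMathOperator{\mvd}{\mu vd}
\DeclareMathOperator{\nM}{nM}
\DeclareMathOperator{\FCH}{FCH}
\DeclareMathOperator{\FCM}{FCM}
\DeclareMathOperator{\VDH}{VDH}
\DeclareMathOperator{\VDM}{VDM}

\begin{document}

\title{Parameters for hitting clause-sets:\\ skew-binary numbers, full clauses and variable degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unsatisfiable hitting clause-set is a partition of the boolean cube into subcubes. Among those with $k$ more clauses than variables, let $\FCH(k)$ be the largest number of full clauses, and let $\VDH(k)$ be the largest minimum variable degree. Kullmann and Zhao proved $S_2(k) \le \FCH(k) \le \VDH(k)$, where $S_2(k)$ is the least $n$ with $2^k \mid n!$.

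We observe that $\FCH = S_2$, as they conjectured, and we replace their lower bound for $\VDH$ by an asymptotically sharp one. For an explicit function $U \ge S_2$, read off from a skew-binary expansion, we prove $\VDH(k) = U(k) + O(\log\log k)$ as $k \to \infty$. On a set of deficiencies of natural density $1$ we prove the exact formula $\VDH(k) = U(k)$, and on this set $\VDH(k) = k + (\frac34 + o(1)) \log_2 k$. The upper bounds hold for any number of variables.

As an application, we refute the conjecture that hitting clause-sets attain the largest minimum variable degree among all minimally unsatisfiable clause-sets of a given deficiency. The gap is at least $(\frac16 - o(1)) \log_2 k$ for an infinite sequence of $k$.
\end{abstract}

\noindent\textbf{\textit{Keywords}} minimal unsatisfiability, hitting clause-sets, subcube partitions, deficiency, full clauses, minimum variable degree, Smarandache primitive numbers, skew-binary numbers, Reed--Muller codes

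\tableofcontents

\section{Introduction}
\label{sec:intro}

How often can every variable occur in an unsatisfiable hitting clause-set of given deficiency? We show that the answer is governed by the positions of the binary digits of the deficiency.

A \emph{clause} is a finite set of literals without a complementary pair, and a \emph{clause-set} $F$ is a finite set of clauses, read as a CNF. If $F$ has $c(F)$ clauses and $n(F)$ variables, then its \emph{deficiency} is $\delta(F) := c(F) - n(F)$. The class $\MU$ consists of the unsatisfiable clause-sets all of whose proper subsets are satisfiable. Its subclass $\UHIT$ consists of the unsatisfiable clause-sets in which any two clauses \emph{clash}, that is, contain complementary literals.

Two parameters concern us. The first is the number $\fc(F)$ of \emph{full} clauses, those containing every variable of $F$. The second is the \emph{min-var-degree} $\mvd(F)$, the least number of clauses in which a variable of $F$ occurs. Their maxima over $F \in \UHIT$ with $\delta(F) = k$ are $\FCH(k)$ and $\VDH(k)$. The corresponding maxima over $\MU$ are $\FCM(k)$ and $\VDM(k)$. All logarithms are binary.

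\subsection{Background}

Kullmann and Zhao \cite{KZ11,KZ14} bounded all four quantities from above by the non-Mersenne numbers $\nM(k) = k + \log k + O(1)$. The main theorem of their report \cite{KZ15} bounds all four from below by $S_2(k)$, the least $n$ with $2^k \mid n!$. The two bounds agree infinitely often, but also $S_2(k) = k+1$ infinitely often. To our knowledge no better general lower bound on $\VDH$ has appeared, and no upper bound on $\VDH$ that is more than $1$ below $\nM$. The report ends with two conjectures (\cite[Conjectures 8.1, 8.2]{KZ15}):
\[
  \FCH = S_2, \qquad\qquad \nM - 1 \le \FCM \le \VDM = \VDH .
\]

On the arithmetic side, the closest work is that of Jackson and Ruskey \cite{JR}, who maximise the number of deepest leaves of a binary tree with given height and size. Filmus et al.\ \cite{FHK} study the number of full clauses in \emph{irreducible} subcube partitions, in terms of the number of variables. Chandran, Gajjala and Meel \cite{CGM} relate the number of clauses of a CNF to the binary digits of its number of solutions.

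\subsection{The new bound}

Let $N \ge 1$ be least with $2^N - N \ge k$, and expand greedily $2^N - N - k = \sum_{i=1}^r (2^{d_i} - 1)$. We will see that $S_2(k) = k + N - r$, so that each term of the expansion costs $1$. For the min-var-degree the term $2^{d_i} - 1$ costs only $d_i/N$, and the relevant function is
\[
  U(k) := k + N - \Big\lceil \frac{d_1 + \dots + d_r}{N} \Big\rceil .
\]
For clause-sets with exactly $N$ variables, the upper bound $U(k)$ follows by averaging, and the task is to spread the missing occurrences evenly while all clauses still clash. The main difficulty is that the number of variables is not bounded in terms of $k$. We overcome it by a structure theorem: for large $k$, every $F \in \UHIT$ of deficiency $k$ with $\mvd(F) \ge k + N/2$ has at least $k - N^{21}$ full clauses.

\subsection{Overview on results}

Theorem \ref{thm:fch} shows $\FCH = S_2$. This is the easy part, and its arithmetic content is already in \cite{JR}. Theorem \ref{thm:lower} gives the new lower bound on $\VDH$, and Theorem \ref{thm:structure} is the structure theorem. The two main results follow:
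\begin{itemize}
\item Theorem \ref{thm:exact}: $\VDH(k) = U(k)$ for all sufficiently large $k$ in an explicit set of natural density $1$.
\item Theorem \ref{thm:all}: $\VDH(k) = U(k) + O(\log\log k)$ as $k \to \infty$, with no exceptional set.
\end{itemize}
Corollary \ref{cor:orders} derives the typical and the extreme orders of $\VDH(k) - k$, and Theorem \ref{thm:gap} refutes $\VDM = \VDH$.

\section{Preliminaries}
\label{sec:prelim}

We write $x_+ := \max(x,0)$. All implied constants, and all thresholds hidden in ``large $k$'', are absolute.

\subsection{Clauses as subcubes}

Let $F \in \UHIT$ have $n$ variables. We identify a clause $C \in F$ with the subcube of $\{0,1\}^{\var(F)}$ on which it is false. These subcubes partition the cube. We say that $C$ \emph{misses} the variables in $\var(F) \setminus \var(C)$. Their number $d(C) := n - |C|$ is the \emph{dimension} of $C$. Thus $\sum_{C \in F} 2^{d(C)} = 2^n$, and the full clauses are the points of the partition.

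For a partial assignment $\varphi$, the clause-set $\varphi * F$ arises by removing the satisfied clauses and the false literals. The surviving clauses still clash pairwise. So $\varphi * F \in \UHIT$, and we may identify its clauses with their originals.

For $V \subseteq \var(F)$, a \emph{$V$-fibre} is a subcube obtained by fixing all variables outside $V$. Two fibres are \emph{adjacent} if they differ in exactly one fixed value. For $C \in F$ and $G \subseteq F$ let
\[
  w_V(C) := |\var(C) \cap V|, \qquad \theta_V(G) := \sum_{C \in G} 2^{-w_V(C)} .
\]
We drop the index $V$ when it is clear. A clause meeting a fibre covers the fraction $2^{-w(C)}$ of it. Each clause with $w(C) \ge 1$ contributes at least $\frac12$ to $|G| - \theta(G)$, and so
\begin{equation}\label{eq:touch}
  |\{C \in G : w(C) \ge 1\}| \le 2\,(|G| - \theta(G)).
\end{equation}

The following is a form of the standard argument that the neighbours of a part lie in distinct parts.

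\begin{lem}\label{lem:neigh}
Let the $V$-fibre $Q$ be a union of clauses of $F$, and let $H \subseteq F$ contain all clauses that meet a fibre adjacent to $Q$. Then $\theta_V(H) \ge n - |V|$.
\end{lem}
\begin{proof}
A subcube meeting two of the $n - |V|$ adjacent fibres also meets $Q$, while a clause meeting $Q$ lies inside $Q$. So these fibres are covered by pairwise disjoint subsets of $H$, and each subset contributes $1$.
\end{proof}

We also need the description of the minimum-weight words of Reed--Muller codes.

\begin{thm}[{\cite[Chapter 13]{MS}}]\label{thm:rm}
Let $0 \le j \le n$. If $A \subseteq \mathbb{F}_2^n$ has $2^j$ elements, and its indicator function is a polynomial over $\mathbb{F}_2$ of degree at most $n-j$, then $A$ is an affine subspace.
\end{thm}

\subsection{The four fundamental quantities}

\begin{defi}
The \textbf{gain} of $F \in \MU$ with $n(F) \ge 1$ is $g(F) := \mvd(F) - \delta(F)$.
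\end{defi}

So the largest number of clauses missing one and the same variable is $n(F) - g(F)$. We use three known results.

\begin{thm}\label{thm:known}
Let $F \in \MU$ and $k \ge 1$.
\begin{enumerate}
\item $\delta(F) \ge 1$ (Tarsi's Lemma, \cite{AL}).
\item If $n(F) \ge 1$, then $g(F) \le 1 + \log \delta(F)$ (\cite[Corollary 10, Theorem 15]{KZ11}).
\item $S_2(k) \le \FCH(k)$ (\cite[Theorem 5.5]{KZ15}).
\end{enumerate}
\end{thm}

\section{Some arithmetic}
\label{sec:arith}

We collect what can be said about a partition from the dimensions of its parts alone.

\subsection{Carries}

Let $I(x)$ be the set of positions of the ones in the binary expansion of $x \ge 0$. For integers $0 \le \lambda \le h$ we have
\begin{equation}\label{eq:ones}
  I(2^h - u) \supseteq \{\lambda, \dots, h-1\} \qquad \text{whenever } 1 \le u \le 2^\lambda .
\end{equation}

\begin{lem}\label{lem:carry}
Let $x = \sum_{j=1}^q 2^{e_j}$ with integers $e_j \ge 0$, and let $\gamma_i := \lfloor 2^{-i} \sum_{e_j < i} 2^{e_j} \rfloor$ be the carry into position $i$. Then at most $1 + 2\gamma_{i+1}$ of the $e_j$ equal $i$, and
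\[
  q = |I(x)| + \sum_i \gamma_i, \qquad \sum_j e_j = \sum_{i \in I(x)} i + \sum_i (i-2) \gamma_i .
\]
If all $e_j \ge 1$, then the last sum has no negative term.
\end{lem}
\begin{proof}
The number of $j$ with $e_j = i$ is $x_i + 2\gamma_{i+1} - \gamma_i$, where $x_i$ is the digit of $x$ at position $i$. Sum this with the weights $1$ and $i$. Always $\gamma_0 = 0$, and $\gamma_1 = 0$ if all $e_j \ge 1$.
\end{proof}

\subsection{Skew-binary numbers}

Every integer $D \ge 0$ has a unique \emph{skew-binary expansion} (\cite{My})
\[
  D = \sum_{i=1}^r (2^{d_i} - 1), \qquad d_1 > \dots > d_{r-1} \ge d_r \ge 1 .
\]
Indeed the greedy algorithm produces this form, and the form forces $2^{d_1} - 1 \le D \le 2^{d_1+1} - 2$, which determines $d_1$.

\begin{defi}\label{def:U}
For $k \ge 1$ let $N \ge 1$ be least with $2^N - N \ge k$. Let $d_1, \dots, d_r$ be the exponents of the skew-binary expansion of $D := 2^N - N - k$, and let
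\[
  W := d_1 + \dots + d_r, \qquad U(k) := k + N - \lceil W/N \rceil .
\]
\end{defi}

The symbols $N, D, r, d_i, W$ keep this meaning throughout. We have $N = \log k + O(1)$. For fixed $N \ge 2$ the number $D$ runs through $0, \dots, 2^{N-1} - 2$. Hence $d_i \le N-2$, $r < N$ and $W \le N^2/2$.

\begin{examp}\label{ex:values}
For $k = 7$ we get $N = 4$, $D = 3 + 1 + 1$, $W = 4$ and $U(7) = 10$, whereas $S_2(7) = 8$. The values $U(1), \dots, U(13)$ are
\[
  2,\ 4,\ 5,\ 6,\ 8,\ 9,\ 10,\ 11,\ 12,\ 13,\ 14,\ 16,\ 16 .
\]
They agree with the values of $\VDH$ in \cite[Table 1]{KZ15}, except that $\VDH(6) = 8$.
\end{examp}

\subsection{Profiles}

\begin{defi}
For $n, k \ge 1$, an \textbf{$(n,k)$-profile} is a multiset of $n+k$ integers $d \in \{0, \dots, n-1\}$ with $\sum 2^d = 2^n$. For $0 \le i \le n$ let $B_i := 2^{-i} \sum_{d < i} 2^d$, and let $M_i$ be the number of entries $d \ge i$.
\end{defi}

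The dimensions of the clauses of $F \in \UHIT$ with $n(F) \ge 1$ form an $(n(F), \delta(F))$-profile. In every profile $n \ge N$, the $B_i$ are integers, and $B_n = 1$. The entry $i$ occurs $2B_{i+1} - B_i$ times, and so
\begin{equation}\label{eq:M}
  M_l = 1 - B_l + \sum_{i > l} B_i .
\end{equation}

The \emph{canonical} $(n,k)$-profile consists of $n-1, n-2, \dots, N$, of $d_1, \dots, d_r$, and of $f^* := k + N - r$ zeros. We mark its parameters by a star. For $i \ge N$ we have $B_i^* = 1$ and $M_i^* = n-i$. For an arbitrary $(n,k)$-profile let
\[
  \ve_i := B_i - B_i^*, \qquad E_l := \sum_{i > l} \ve_i .
\]
The next lemma is essentially the optimality of the greedy trees of Jackson and Ruskey (\cite[Lemma 3.1]{JR}). We include a short proof.

\begin{lem}\label{lem:canon}
Every $(n,k)$-profile has at most $f^*$ zeros, has sum of entries at least $W$, and satisfies $E_l \ge 0$ for all $l$.
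\end{lem}
\begin{proof}
Replace three entries $d, d, e$ with $1 \le e \le d$ by $d+1, e-1, e-1$. The result is an $(n,k)$-profile with smaller sum and at least as many zeros. The step lowers $B_{d+1}$ by one, raises $B_e$ by one and changes no other $B_i$, so no $E_l$ increases. When no step is possible, the positive entries form the skew-binary expansion of $2^n - n - k$, and the profile is canonical.
\end{proof}

For Theorem \ref{thm:all} we need to know that an excess at high levels persists at lower levels.

\begin{lem}\label{lem:persist}
Consider an $(n,k)$-profile with $n > N$, and let $y \le N$ be the least positive entry of the canonical profile.
\begin{enumerate}
\item $E_l \ge \min(E_m, (l-y)_+)$ for $0 \le l \le m \le n$.
\item Let $\lambda \ge 1$ and $1 \le l \le n - \lambda$ be integers. If at most $2^\lambda$ entries lie in $[1,l)$, then $M_l \ge M_l^* + E_{l+\lambda} - 2\lambda$.
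\end{enumerate}
\end{lem}
\begin{proof}
For Part 1 we may assume $l > y$, by Lemma \ref{lem:canon}, and $E_l < E_m$. Then $\ve_j \le -1$ for some $j > l$. The positive canonical entries below $j$ have $\sum 2^d \le 2^j$, so $2^j B_j \le 2^j B_j^* - 2^j \le f^*$. For $y < i \le l$ we obtain
\[
  2^i B_i \le 2^j B_j \le f^* < 2^i B_i^* ,
\]
that is, $\ve_i \le -1$. Hence $E_l \ge E_y + (l-y) \ge l-y$.

For Part 2, the profile has at most $f^*$ zeros, so $\ve_l \le 2^\lambda$. No positive canonical entry occurs more than twice. Thus $2\ve_{i+1} - \ve_i \ge -2$ for $i \ge 1$, which means $\ve_{i+1} + 2 \ge \frac12 (\ve_i + 2)$. Therefore
\[
  \sum_{i=1}^{\lambda} \ve_{l+i} \ge (\ve_l + 2)(1 - 2^{-\lambda}) - 2\lambda \ge \ve_l - 2\lambda .
\]
By \eqref{eq:M} we get $M_l - M_l^* = E_l - \ve_l \ge E_{l+\lambda} - 2\lambda$.
\end{proof}

\subsection{Typical deficiencies}

\begin{defi}\label{def:typ}
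Let $p := \lfloor N^{1/3} \rfloor$ and $\ell := \lceil \log N \rceil$. We call $k$ \textbf{typical} if
\begin{itemize}
\item[(T1)] the interval $[k - N^{21}, k+N]$ contains no multiple of $2^p$;
\item[(T2)] $|r - N/2| \le N^{2/3}$ and $|W - N^2/4| \le N^{5/3}$;
\item[(T3)] $N - d_i \ge 3\ell + 3$ for all $i > 2\ell$;
\item[(T4)] $N \lceil W/N \rceil - W \ge N^{3/4}$.
\end{itemize}
\end{defi}

\begin{lem}\label{lem:digits}
Assume (T1), and let $f \in [k - N^{21}, k+N]$ be an integer. Then the $d_i \ge p$ are distinct, and they are precisely the elements $\ge p$ of $I(2^N - f)$. The other $d_i$ have sum at most $p^2$.
\end{lem}
\begin{proof}
By (T1), the digits of $2^N - f$ at positions $\ge p$ do not depend on $f$. So take $f = f^*$, where $2^N - f = \sum 2^{d_i}$. This number is not divisible by $2^p$. Hence $d_r < p$, the $d_i \ge p$ are distinct, and the inequality $\sum_{d_i < p} 2^{d_i} \le 2^p$ is strict. Finally, at most $p$ of the $d_i$ are below $p$.
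\end{proof}

\begin{lem}\label{lem:density}
The typical numbers have natural density $1$.
\end{lem}
\begin{proof}
The numbers $k$ with the same $N$ form an interval, and these intervals grow geometrically. So it suffices to show that a random $k$ with given $N$ is typical with probability $1 - o(1)$. Up to an event of probability $2^{1-N}$, the digits of $D$ at positions $0, \dots, N-2$ are independent fair bits.

(T1) fails with probability $O(N^{21} 2^{-p}) = o(1)$. If it holds, then Lemma \ref{lem:digits} with $f = k+N$ gives $r = |I(D)| + O(p)$ and $W = S + O(p^2)$, where $S := \sum_{i \in I(D)} i$. Chebyshev's inequality now yields (T2). It also yields (T3), which holds unless more than $2\ell$ of the top $3\ell+1$ digits are ones.

For each fixed integer $\xi \ge 1$ we have
\[
  \big| \mathbb{E} \exp(2\pi \mathrm{i}\, \xi S/N) \big| = \prod_{j=0}^{N-2} |\cos(\pi \xi j/N)| \to 0 ,
\]
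because the factor with $j$ nearest to $N/(2\xi)$ tends to $0$. By Weyl's criterion $S/N$ is asymptotically uniform modulo $1$. Since $N^{3/4} + p^2 = o(N)$, (T4) holds with probability $1 - o(1)$.
\end{proof}

\section{On the number of full clauses}
\label{sec:full}

We now settle \cite[Conjecture 8.1]{KZ15}. The upper bound can also be obtained by combining \cite[Corollaries 3.3, 3.5]{JR} with the meta-Fibonacci description of $S_2$ in \cite{KZ15}. We give a direct argument.

\begin{thm}\label{thm:fch}
$\FCH(k) = S_2(k) = k + N - r$ for all $k \ge 1$.
\end{thm}
\begin{proof}
Let an $(n,k)$-profile have $f \ge 1$ zeros. Its other entries have $\sum 2^d = 2^n - f$, so by Lemma \ref{lem:carry}
\[
  n + k - f \ge |I(2^n - f)| = n - |I(f-1)| .
\]
Thus $k > (f-1) - |I(f-1)|$. By Legendre's formula the right side is the exponent of $2$ in $(f-1)!$, and so $f \le S_2(k)$. In particular $f^* \le S_2(k)$. On the other hand $S_2(k) \le \FCH(k) \le f^*$ by Theorem \ref{thm:known} and Lemma \ref{lem:canon}. (For $k = 1$ we have $f^* = 2$, so the clause-set without variables is no exception.)
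\end{proof}

\begin{corol}\label{cor:US}
$U(k) = S_2(k) + \big\lfloor \sum_{i=1}^r (1 - d_i/N) \big\rfloor \ge S_2(k)$ for all $k \ge 1$.
\end{corol}

\section{The lower bound for the min-var-degree}
\label{sec:lower}

We realise the canonical $(N,k)$-profile. A few variables provide all clashes between the non-full clauses, and the other variables are distributed evenly.

\begin{lem}\label{lem:fill}
Let $Z$ be a set of $z < N$ variables, and let $K_1, \dots, K_r$ be pairwise clashing clauses over $Z$ with $z - d_i \le |K_i| \le N - d_i$. For $u \in Z$ let $t_u$ be the number of $i$ with $u \notin \var(K_i)$. Then there is $F \in \UHIT$ with $n(F) = N$, $\delta(F) = k$ and $\fc(F) = S_2(k)$, in which each $u \in Z$ is missed by $t_u$ clauses, and each other variable by at most
\[
  \Big\lceil \frac{W - \sum_{u \in Z} t_u}{N-z} \Big\rceil
\]
clauses.
\end{lem}
\begin{proof}
Arrange $N-z$ new variables in a cycle. For $i = 1, \dots, r$ add to $K_i$ the next $N - d_i - |K_i| \le N-z$ variables of the cycle. This gives disjoint subcubes of dimensions $d_1, \dots, d_r$. Cover each of the remaining $2^N - \sum 2^{d_i} = S_2(k)$ points by a full clause. The result has $r + S_2(k) = k+N$ clauses. The degrees of the new variables differ by at most $1$, and together these variables are missed $W - \sum t_u$ times.
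\end{proof}

\begin{thm}\label{thm:lower}
For every large $k$ there is $F \in \UHIT$ with $\delta(F) = k$, $\fc(F) = S_2(k)$ and $\mvd(F) \ge U(k) - O(\log\log k)$. If $k$ is large and typical, then $F$ can be chosen with $\mvd(F) \ge U(k)$.
\end{thm}
\begin{proof}
Let $t := \lceil W/N \rceil$. We apply Lemma \ref{lem:fill} so that every variable is missed at most $t + O(\log N)$ times, and at most $t$ times in the typical case.

\emph{General $k$.} Let $Z := \{v_0, \dots, v_\ell\}$. If $j := N - d_i \le \ell$, let
\[
  K_i := \{v_0, \ol{v_1}, \dots, \ol{v_{j-2}}, v_{j-1}\} ,
\]
where the last literal is negated if $i = r$ and $d_r = d_{r-1}$. Each other $K_i$ consists of $\ol{v_0}$ and its own sign pattern on $v_1, \dots, v_\ell$, which is possible since $r \le 2^\ell$. These clauses satisfy the assumptions of Lemma \ref{lem:fill}, and all $t_u \le \ell$. As $W \le N^2/2$, we have $W/(N - \ell - 1) \le t + O(\log N)$.

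\emph{Typical $k$.} We use $z = 8\ell + 6$ variables. For $i \le 2\ell$ let
\[
  K_i := \{\ol{x_1}, \dots, \ol{x_{i-1}}, x_i, y_i\} ,
\]
so that $|K_i| = i+1 \le N - d_i$. Divide the indices $i > 2\ell$ as evenly as possible into four classes, and form their clauses from three parts.
\begin{itemize}
\item The first two classes receive $\ol{x_1}, \dots, \ol{x_{2\ell}}$, and the other two receive $\ol{y_1}, \dots, \ol{y_{2\ell}}$.
\item Each of the six pairs of classes has a variable, which occurs positively throughout one class and negatively throughout the other.
\item Each class has $\ell$ variables of its own, on which its members have distinct sign patterns.
\end{itemize}
By (T3) these clauses have length $3\ell + 3 \le N - d_i$. All $K_i$ clash pairwise, and each variable occurs in at most $r/2 + O(\ell)$ of them.

At most $z$ indices have $d_i < z$, and we extend their clauses to all of $Z$. Then, as long as some $t_u > t$, we add $u$ to a clause $K_i$ which misses $u$ and has $N - d_i \ge z$. Such a clause exists, since at most $z \le t$ indices have $N - d_i < z$. Now the assumptions of Lemma \ref{lem:fill} hold.

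By (T2), both $t$ and $r/2$ are $N/4 + O(N^{2/3})$. So $t - O(N^{2/3}) \le t_u \le t$ for all $u \in Z$. With (T4) we get
\[
  W - \sum_{u \in Z} t_u \le Nt - N^{3/4} - zt + O(z N^{2/3}) \le (N-z)\, t . \qedhere
\]
\end{proof}

\section{Clause-sets with large gain}
\label{sec:structure}

We show that a large gain forces almost $k$ full clauses. First we find one clause of small dimension, and then we examine the levels $j$ with $B_j = 1$.

\subsection{A clause of small dimension}

We use the splitting method of \cite{KZ11,KZ14}. Call a variable $v$ of $F \in \UHIT$ \emph{minimal} if no variable of $F$ occurs in only a proper subset of the clauses containing $v$. Every variable of a minimally unsatisfiable clause-set occurs in both signs. So assigning a minimal variable eliminates no other variable, and consequently lowers the gain by at most $1$. Variables of minimum degree are minimal.

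\begin{lem}\label{lem:elim}
Let $T \in \UHIT$, let $V$ be either $\var(T)$ or the set of variables missed by some $C \in T$, and let $a \le |V|$. Then there is $Z \subseteq V$ with $|Z| = a$ such that at most $2(\delta(T) + a)$ clauses of $T$ contain a variable of $Z$.
\end{lem}
\begin{proof}
Repeat $a$ times: choose an unassigned $v \in V$ of least current degree, and satisfy its more frequent literal. This $v$ is minimal. In the second case this is because $C$ survives, so that a variable occurring only in clauses containing $v$ again lies in $V$.

Let $Z$ be the set of chosen variables. In the end $n(T) - a$ variables remain, so by Tarsi's Lemma fewer than $\delta(T) + a$ clauses were removed. A clause containing a variable of $Z$ is still present when the first such variable is chosen. And each step removes at least half of the present clauses containing the chosen variable.
\end{proof}

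\begin{lem}\label{lem:small}
For large $k$, every $F \in \UHIT$ with $\delta(F) = k$ and $g(F) \ge N/2$ has a clause of dimension at most $2N^2$.
\end{lem}
\begin{proof}
Assume not. Let $n := n(F)$, $a := N^2$ and $b := \lceil 7 \log N \rceil$. Note that every variable has degree at least $k$ in $F$.

\emph{Step 1: reducing the deficiency.} Repeat $N$ times: satisfy the more frequent literal of a variable of minimum degree. The gain stays at least $-N/2$, so the successive deficiencies satisfy
\[
  k_{i+1} \le k_i - \tfrac12 (k_i - N/2) + 1 .
\]
The result $T$ therefore has $n-N$ variables and $\delta(T) \le 2^{-N} k + N/2 + 2 \le N$. So $c(T) \le n$. By Tarsi's Lemma the set $R$ of removed clauses has $|R| \le k+N \le 2^N$. Every clause of $T$ misses at least $a$ variables of $T$.

\emph{Step 2: variables that are rare in $T$.} By Lemma \ref{lem:elim} choose $a$ variables of $T$ which together occur in at most $4a$ clauses of $T$. For each of these clauses choose $a$ variables missed by it, which again occur together in at most $4a$ clauses of $T$. Let $Z$ be the set of all chosen variables. Then $|Z| \le 5a^2$, and every clause of $T$ misses at least $a$ variables of $Z$.

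Each variable of $Z$ occurs in at least $k - 4a$ clauses of $R$, so it is missed by at most $5a$ of them. Call a clause of $R$ \emph{complete} if it contains all variables of $Z$, and \emph{incomplete} otherwise. There are at most $25 a^3 < 2^b$ incomplete clauses.

\emph{Step 3: removing most incomplete clauses.} By Lemma \ref{lem:elim} choose a set $X$ of $b$ variables of $T$ which together occur in at most $4N$ clauses of $T$. Let $K \subseteq F$ consist of these clauses and of $R$, so that $|K| \le k + 5N$. Call a variable \emph{confined} if all its occurrences in $F$ lie in $K$. The variables of $X$ are confined, and a confined variable is missed by at most $5N$ clauses of $K$.

Starting again from $F$, we build a complete decision tree of depth $b$, which queries only confined variables that are minimal when queried. At a node $\psi$ of depth less than $b$, take an unassigned $x \in X$. Query a minimal variable $u$ of $\psi * F$ all of whose clauses in $\psi * F$ contain the variable $x$. A clause of $F$ containing the variable $u$ then contains $x$ or a variable of $\psi$. So $u$ is confined.

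A clause which survives a leaf and contains all $b$ variables of that leaf survives no other leaf. There are $2^b$ leaves. So for some leaf $\psi$, every surviving incomplete clause misses a variable of $\psi$. Hence $F' := \psi * F$ has at most $5Nb$ incomplete clauses.

\emph{Step 4: counting in a fibre.} We have $n(F') = n-b$ and $g(F') \ge N/2 - b$. By Theorem \ref{thm:known}, Part 2,
\[
  c(F') \ge n - b + 2^{N/2 - b - 1} > n + 5Nb .
\]
So some complete clause survives. Let $Z'$ be the set of unassigned variables of $Z$, and consider a $Z'$-fibre of $F'$ meeting this clause. In this fibre the complete clauses cover $u$ single points, where $1 \le u \le 2^N$. The size of the fibre, and the size of its intersection with any clause of $T$, are divisible by $2^{a-b}$. So the incomplete clauses cover $-u$ points modulo $2^{a-b}$. By \eqref{eq:ones} and Lemma \ref{lem:carry} there are at least $a - b - N > 5Nb$ of them, a contradiction.
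\end{proof}

\subsection{Levels with $B_j = 1$}

\begin{lem}\label{lem:narrow}
Let $F \in \UHIT$ have $n$ variables, deficiency $k$ and gain $g$, and let $B_j = 1$, where $1 \le j \le n$. Put $H := \{C \in F : d(C) \ge j\}$, $L := F \setminus H$ and $\tau := \sum_{C \in L} d(C)$. Then there is $V \subseteq \var(F)$, of size $m \le j$, such that the following holds with
\[
  s := n-m, \qquad e := |H| - s, \qquad \kappa := \sum_{C \in H} (m - w_V(C)) - sm .
\]
\begin{enumerate}
\item The clauses of $L$ miss only variables of $V$. Moreover $e \ge 0$ and $2^{j-m} \le |L| = k + m - e$.
\item $\kappa + \tau \le m(m-g)$.
\end{enumerate}
If in addition $m \ge 24$, and $2e \le 2^\lambda$ for an integer $0 \le \lambda \le m/8$, then also:
\begin{enumerate}
\setcounter{enumi}{2}
\item $\kappa \ge 0$, and $\kappa \ge m/3$ if $e \ge 1$.
\item $\kappa + \tau + (j-m) j \le j(j-g)$.
\item $\kappa \ge e/2$ or $\kappa \ge \binom m2 - \binom\lambda2 - m - 1$.
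\end{enumerate}
\end{lem}
\begin{proof}
The union $A$ of the clauses of $L$ has $2^j$ points. Its indicator is $1$ minus the sum of the indicators of the clauses of $H$, so it has degree at most $n-j$. By Theorem \ref{thm:rm}, $A$ is an affine subspace. Let $V$ be the set of variables whose unit vectors lie in its direction space.

Then the clauses of $L$ miss only variables of $V$. So $A$ consists of $2^{j-m}$ fibres, each a union of clauses, and no two of them are adjacent. Lemma \ref{lem:neigh} gives $|H| \ge \theta(H) \ge s$, and Part 1 follows. The variables of $V$ are missed $sm + \kappa + \tau$ times in total. This is at most $m(n-g)$, which is Part 2.

Let $\eta(w) := m - w - m 2^{-w}$, so that
\[
  \kappa = m\,(\theta(H) - s) + \sum_{C \in H} \eta(w(C)) .
\]
We have $\eta(0) = 0$ and $\eta(m) = -m 2^{-m}$, and by concavity $\eta(w) \ge \frac12$ for $1 \le w \le m-1$. By \eqref{eq:touch} at most $2e \le 2^\lambda$ clauses of $H$ have $w(C) \ge 1$. So the negative terms add up to more than $-1$, and the integer $\kappa$ is nonnegative.

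If $w$ vanishes on $H$, then $\kappa = em$. Otherwise take a fibre meeting a clause of $H$ with $w(C) \ge 1$. It is disjoint from $A$, and it is covered by at most $2^\lambda$ clauses of $H$, all with $w(C) \ge 1$. One of them has $w(C) \le \lambda$, whence $\kappa \ge \frac38 m - 1 \ge m/3$. This is Part 3. Parts 2 and 3 give $m \ge g$, and Part 4 follows from $j(j-g) - m(m-g) = (j-m)(j+m-g)$.

For Part 5, suppose first that $w(C) < m$ for all $C \in H$. Then $\kappa \ge m(\theta(H) - s) + \frac12 (|H| - \theta(H)) \ge e/2$. Otherwise some fibre outside $A$ meets between $1$ and $2^\lambda$ clauses in a single point. By \eqref{eq:ones} and Lemma \ref{lem:carry}, the clauses meeting this fibre have $\sum (m - w(C)) \ge \binom m2 - \binom\lambda2$. They have $\sum m 2^{-w(C)} = m$, and the second bound follows.
\end{proof}

\subsection{Almost $k$ full clauses}

\begin{thm}\label{thm:structure}
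For large $k$, every $F \in \UHIT$ with $\delta(F) = k$ and $g(F) \ge N/2$ has at most $n(F) + N^{21}$ non-full clauses. Equivalently, $\fc(F) \ge k - N^{21}$.
\end{thm}
\begin{proof}
Let $n := n(F)$ and $g := g(F)$. There are at most $\sum_C d(C) \le n(n-g)$ non-full clauses, so we may assume $n > N^{10}$. Let $j \ge N^5$ be least with $B_j = 1$. By Lemma \ref{lem:small} we have $B_i \ge 2$ for $N^5 \le i < j$.

Apply Lemma \ref{lem:narrow}. Part 1 gives $2^{j-m} \le k+j$, so $m \ge j/2$. It also gives $e \le k+m$, so the additional assumption holds with $\lambda = \lfloor m/8 \rfloor$.

Omit from $L$ all full clauses, or, if there are none, one clause of least dimension. The remaining dimensions are positive and have $\sum 2^d = 2^j - u$ with $1 \le u \le 2^{2N^2}$, by Theorem \ref{thm:fch} and Lemma \ref{lem:small}. For $N^5 \le i < j$ the carry into position $i$ is $B_i - 1 \ge 1$. So Lemma \ref{lem:carry} yields
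\begin{equation}\label{eq:tau}
  \tau \ge \binom j2 - 2N^4 + \sum_{i=N^5}^{j-1} (i-2) \ge j(j-3) - N^{10} .
\end{equation}
Comparing with Part 4 of Lemma \ref{lem:narrow} gives $j(g-3) \le N^{10}$, and hence $m \le j \le N^{10}$.

Now we may take $\lambda = N+2$ in Part 5. Its second alternative, together with Part 2 and the first bound in \eqref{eq:tau}, would give
\[
  m(m-g) \ge \kappa + \tau \ge m(m-2) - 3N^4 ,
\]
which is false since $m \ge N^5/2$. So $e \le 2\kappa$, and the number of non-full clauses is at most $s + e + \tau \le n + 2m^2 \le n + N^{21}$.
\end{proof}

\section{The upper bound for the min-var-degree}
\label{sec:upper}

In both proofs of this section $k$ is large, and $F \in \UHIT$ has deficiency $k$, gain $g$, $n$ variables and $f$ full clauses. The inequality $\mvd(F) \le U(k)$ is equivalent to $g \le N - W/N$. Since $W \le N^2/2$, we may assume $g \ge N/2$. Then Theorems \ref{thm:structure} and \ref{thm:fch} give
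\begin{equation}\label{eq:f}
  1 \le k - N^{21} \le f \le k + N \le 2^N .
\end{equation}
In particular $B_i \ge 1$ for all $i \ge 1$. When the sizes of the non-full clauses are added, the carry into a position $i$ with $N \le i \le n$ is $B_i - 1$.

\subsection{The exact value for typical deficiencies}

\begin{thm}\label{thm:exact}
$\VDH(k) = U(k)$ for all sufficiently large typical $k$, and thus on a set of natural density $1$.
\end{thm}
\begin{proof}
By Theorem \ref{thm:lower} and Lemma \ref{lem:density} it remains to show $W \le N(N-g)$. Apply Lemma \ref{lem:narrow} to the least $j \ge N$ with $B_j = 1$.

We first check the additional assumption of that lemma. By Theorem \ref{thm:structure}, both $e$ and the number of non-full clauses in $L$ are at most $m + N^{21}$. From (T2) and $W \le \binom{d_1+1}{2} + d_1$ we get $d_1 \ge 0.7 N$, so $D \ge 2^{2N/3}$. The clauses of $L$ have dimension at most $m$, and therefore
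\[
  (m + N^{21})\, 2^m \ge 2^j - f \ge 2^{j-N} D \ge 2^{2j/3} .
\]
Hence $m \ge j/2 \ge N/2$, and the assumption holds with $\lambda = \lfloor m/8 \rfloor$.

Suppose $j = m = N$ and $e = 0$. Then the dimensions in $L$ form an $(N,k)$-profile, and $W \le \tau \le N(N-g)$ by Lemmas \ref{lem:canon} and \ref{lem:narrow}.

Otherwise we apply Lemma \ref{lem:carry} to the non-full clauses of $L$. We have $I(2^j - f) = I(2^N - f) \cup \{N, \dots, j-1\}$, and the carries into the positions $N, \dots, j-1$ are at least $1$. With \eqref{eq:f} and Lemma \ref{lem:digits} we obtain
\[
  \tau \ge W - p^2 + \sum_{i=N}^{j-1} (2i-2) = W - p^2 + j(j-3) - N(N-3) .
\]
Inserting this into Part 4 of Lemma \ref{lem:narrow} gives
\[
  W \le N(N-g) + p^2 - (j-N)(g-3) - (j-m) j - \kappa .
\]
The three subtracted terms are nonnegative. As $j > N$ or $m < j$ or $e \ge 1$, one of them is at least $N/6 > p^2$.
\end{proof}

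\subsection{Arbitrary deficiencies}

If (T1) fails, a few additional clauses can change many digits of $2^N - f$. We then count only the variables missed by one clause of dimension about $N$.

\begin{thm}\label{thm:all}
$\VDH(k) = U(k) + O(\log\log k)$ as $k \to \infty$.
\end{thm}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}. Let $\lambda := \lceil 22 \log N \rceil$. Since $W \le N^2/2$, for the upper bound it suffices to find $m \in [N, N + 2\lambda]$ with
\begin{equation}\label{eq:goal}
  m(m-g) \ge W - O(N\lambda) .
\end{equation}
If $n \le N + 2\lambda$, take $m = n$, as $n(n-g) \ge \sum_C d(C) \ge W$ by Lemma \ref{lem:canon}. So let $n > N + 2\lambda$.

\emph{Step 1: choosing the variables.} By Theorem \ref{thm:structure}, \eqref{eq:ones} and Lemma \ref{lem:carry}, the carries of the non-full clauses add up to at most $N^{21} + N$. Hence $B_i \le 2^\lambda$ for $i \ge N$, and at most $2^\lambda$ clauses have their dimension in $[1, 2N)$. Some clause has dimension $m \in [N, N+\lambda]$, since otherwise $B_N = 2^{\lambda+1} B_{N+\lambda+1} > 2^\lambda$. Let $V$ be the set of variables it misses, let $s := n-m$, and let $H := \{C \in F : d(C) \ge m\}$.

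The chosen clause is itself a $V$-fibre, so $\theta(F) \ge s+1$ by Lemma \ref{lem:neigh}. Every clause has $2^{-w(C)} \le 2^{d(C) - m}$. Thus, with $G$ the set of non-full clauses,
\begin{equation}\label{eq:theta}
  \theta(G) \ge s, \qquad \theta(H) \ge s + 1 - B_m .
\end{equation}
By \eqref{eq:touch}, at most $2(m + N^{21}) \le 2^\lambda$ clauses of $G$ have $w(C) \ge 1$.

Let $h$ be the least integer $\ge \lambda+1$ such that every clause $C$ misses at least $\min(d(C), m) - h$ variables of $V$. Then $h \le m$. Distinguishing $w(C) < h$ from $w(C) \ge h$, we see that
\begin{equation}\label{eq:split}
  m - w(C) \ge (h - w(C))_+ + (\min(d(C), m) - h)_+ \qquad \text{for all } C \in F .
\end{equation}
We bound the sums of the two terms on the right separately.

\emph{Step 2: an almost covered fibre.} There is $P \subseteq H$ with $w(C) < h$ for all $C \in P$ and
\[
  1 - 2^{\lambda + 1 - h} \le \theta(P) < 1 .
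\]
For $h = \lambda+1$ take $P = \emptyset$. Otherwise some clause $C_0$ misses exactly $\min(d(C_0), m) - h$ variables of $V$. Then $w(C_0) \ge h$, and $C_0$ misses at least $h$ variables outside $V$, so it meets at least $2^h$ fibres. The clauses outside $H$ cover $B_m 2^m$ points in total. So in one of these fibres they cover a fraction at most $2^{\lambda - h}$. The clauses of $H$ with $w(C) \ge h$ also cover a fraction at most $2^{\lambda-h}$ of it. Let $P$ consist of all other clauses meeting this fibre. Then $\theta(P) < 1$, because $C_0 \notin P$.

By \eqref{eq:ones} and Lemma \ref{lem:carry}, applied to $\sum_{C \in P} 2^{h - w(C)}$,
\[
  |P| \ge h - \lambda - 1, \qquad \sum_{C \in P} (h - w(C)) \ge \binom h2 - \binom{\lambda+1}{2} .
\]

\emph{Step 3: the first term.} For integers $0 \le w < h$ we have $h - w \ge h 2^{-w}$. The clauses of $G$ with $w(C) \ge h$ contribute less than $1$ to $\theta(G)$, and so does $P$. Hence by \eqref{eq:theta}
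\begin{equation}\label{eq:first}
  \sum_{C \in F} (h - w(C))_+ \ge h(s-2) + \binom h2 - \binom{\lambda+1}{2} .
\end{equation}

\emph{Step 4: the second term.} Its sum is $\sum_{l=h+1}^m M_l$. By \eqref{eq:theta},
\[
  M_m \ge |P| + \theta(H \setminus P) \ge h - \lambda - 1 + s - B_m ,
\]
and so \eqref{eq:M} gives $E_m = M_m - 1 + B_m - s \ge h - \lambda - 2$. For $h < l \le m - \lambda$, Lemma \ref{lem:persist} now yields
\[
  M_l \ge M_l^* + \min(h, (l-y)_+) - 3\lambda - 2 .
\]
For the at most $\lambda$ remaining values of $l$ it yields $M_l \ge M_l^* - 2\lambda$, because $E_{l+\lambda} \ge 0$.

The canonical profile has $s$ entries $\ge m$. Its other positive entries have sum at least $W$. At most two of them equal $y$, and the rest are distinct numbers in $(y,m)$. Thus
\[
  \sum_{l=h+1}^m M_l^* \ge s(m-h) + W - 2h - \sum_{l=y+1}^m \min(l,h) .
\]
For $y < l \le m$ let $\Delta_l := l$ if $l \le h$, and $\Delta_l := h - \min(h, l-y)$ if $l > h$. Values of the first kind lie in $(y,h]$. Values of the second kind equal $(h + y - l)_+ < \min(h,y)$. So the positive $\Delta_l$ are distinct and at most $h$, and therefore
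\begin{equation}\label{eq:second}
\begin{split}
  \sum_{l=h+1}^m M_l &\ge s(m-h) + W - \sum_{l=y+1}^m \Delta_l - O(N\lambda) \\
  &\ge s(m-h) + W - \binom{h+1}{2} - O(N\lambda) .
\end{split}
\end{equation}

The left sides of \eqref{eq:split} add up to at most $m(n-g)$. So \eqref{eq:first} and \eqref{eq:second} give $m(n-g) \ge sm + W - O(N\lambda)$, which is \eqref{eq:goal}.
\end{proof}

\section{Applications}
\label{sec:app}

For almost all $k$, the value $\VDH(k)$ lies asymptotically halfway between the earlier bounds $S_2(k)$ and $\nM(k)$.

\begin{corol}\label{cor:orders}
As $k \to \infty$ through the typical numbers,
\[
  \FCH(k) = k + (\tfrac12 + o(1)) \log k, \qquad \VDH(k) = k + (\tfrac34 + o(1)) \log k .
\]
Over all $k$, the ratio $(\VDH(k) - k)/\log k$ has lower limit $\frac12$ and upper limit $1$.
\end{corol}
\begin{proof}
The first assertion follows from (T2) and Theorems \ref{thm:fch} and \ref{thm:exact}. For the second we use Theorem \ref{thm:all} and $0 \le W \le N^2/2$. For $k = 2^\nu - \nu$ we have $W = 0$. For $k = 2^\nu - 1$ with $\nu \ge 2$ we have $N = \nu+1$ and the exponents $\nu-1, \dots, 2, 1, 1$, so that $W = \binom\nu2 + 1$.
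\end{proof}

Two overlapping subcubes can produce a long block of binary ones, as in \cite[Lemma 4.4]{CGM}, while disjoint subcubes cannot. Together with Theorem \ref{thm:all} this refutes \cite[Conjecture 8.2]{KZ15}.

\begin{thm}\label{thm:gap}
For $k = 2^{3a} - 2^{2a+1} + 2^a - 3a + 2$ and $a \to \infty$,
\[
  \VDM(k) \ge \FCM(k) \ge \VDH(k) + (\tfrac16 - o(1)) \log k .
\]
\end{thm}
\begin{proof}
On $3a$ variables take two clauses of length $a$ without a common variable, and cover each remaining point by a full clause. Every clause covers a point covered by no other, so this clause-set lies in $\MU$. It has $2^{3a} - 2^{2a+1} + 2^a = k + 3a - 2$ full clauses, and its deficiency is $k$.

For $a \ge 2$ we have $N = 3a$ and $D = \sum_{i=a}^{2a} (2^i - 1) + (a-1)$. So $a, \dots, 2a$ are among the $d_i$, and $W \ge 3a(a+1)/2$. By Theorem \ref{thm:all}, $\VDH(k) \le k + 3a - a/2 + O(\log a)$.
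\end{proof}

\section{Conclusion and Outlook}
\label{sec:conclusion}

Of the two quantities for hitting clause-sets, $\FCH$ is now known for every deficiency. The quantity $\VDH$ is known exactly on a set of density $1$, and up to $O(\log\log k)$ elsewhere. We have not computed the threshold in Theorem \ref{thm:exact}, and the exponent in Theorem \ref{thm:structure} is not optimised. The formula $\VDH(k) = U(k)$ does have exceptions, such as $k = 6$. We expect them to be small and of one sign.

\begin{conj}
There is a constant $c$ with $U(k) - c \le \VDH(k) \le U(k)$ for all $k \ge 1$.
\end{conj}

By Theorem \ref{thm:gap}, the values of $\FCM$ and $\VDM$ cannot be obtained from partitions alone, even up to an additive constant.

\begin{thebibliography}{9}

\bibitem{AL} R.~Aharoni and N.~Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. \emph{Journal of Combinatorial Theory, Series A}, 43(2):196--204, 1986.

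\bibitem{CGM} L.~S.~Chandran, R.~Gajjala and K.~S.~Meel. CNFs and DNFs with exactly $k$ solutions. arXiv:2506.07268, 2025.

\bibitem{FHK} Y.~Filmus, E.~A.~Hirsch, S.~Kurz, F.~Ihringer, A.~Riazanov, A.~Smal and M.~Vinyals. Irreducible subcube partitions. arXiv:2212.14685.

\bibitem{JR} B.~Jackson and F.~Ruskey. Meta-Fibonacci sequences, binary trees and extremal compact codes. \emph{Electronic Journal of Combinatorics}, 13:R26, 2006. Numbering as in arXiv:math/0504400.

\bibitem{KZ11} O.~Kullmann and X.~Zhao. On variables with few occurrences in conjunctive normal forms. In \emph{SAT 2011}, LNCS 6695, pages 33--46. Springer, 2011.

\bibitem{KZ14} O.~Kullmann and X.~Zhao. Bounds for variables with few occurrences in conjunctive normal forms. arXiv:1408.0629.

\bibitem{KZ15} O.~Kullmann and X.~Zhao. Parameters for minimal unsatisfiability: Smarandache primitive numbers and full clauses. arXiv:1505.02318, 2015.

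\bibitem{MS} F.~J.~MacWilliams and N.~J.~A.~Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{My} E.~W.~Myers. An applicative random-access stack. \emph{Information Processing Letters}, 17(5):241--248, 1983.

\end{thebibliography}

\end{document}
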